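# Single-Agent Poisoning Is Contagious but Containable: A Square-Root Law for Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisoning the utility observations of one agent can move learning in a strongly monotone game away from its Nash equilibrium, and faster dynamics are cheaper to attack (Yao et al., 2025). We determine what happens to the agents who are *not* poisoned. We measure their distance from the equilibrium response to the victims' play, and show that a budget $C$ spent over $T$ rounds adds $\Theta(\sqrt{C/T})$ to this distance in the worst case.

The lower bound holds for every dynamics with private randomness. It needs only two agents, scalar actions, exact feedback, and one victim who faithfully runs its algorithm. The upper bound is attained at every round by one dynamics that knows neither the budget nor the victims. Without an attack, this dynamics converges at the optimal rate for noisy feedback, up to an iterated logarithm. For unpoisoned agents there is therefore no efficiency-robustness trade-off: they can learn at full speed and still withstand every sublinear attack.

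## 1 Introduction

In a large learning system, some agent's feedback will eventually be compromised. What matters then is whether the failure stays local. A firm with falsified accounts may settle on a bad production level. The damage is much greater if its competitors, whose accounts are accurate, also fail to learn.

Yao et al. (2025) showed that the first kind of failure is unavoidable. In a strongly monotone game with bandit feedback, their Single-agent Utility Shifting Attack (SUSA) misleads any polynomially convergent multi-agent learning (MAL) dynamics with a sublinear budget. The faster the dynamics, the smaller the budget. At the limit of their attack, however, every agent except the victim plays an exact best response. Their theorem thus leaves open whether one poisoned agent can ruin learning for the others.

We call the unpoisoned agents *bystanders*. Protecting them may look easy. A victim still runs the prescribed algorithm, so the designer can restrict how it moves. But nobody knows who the victim is. Every movement that an agent may need as a bystander is available to the adversary when that agent is the victim.

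Our contributions are as follows.

1. **Contagion is unavoidable.** Against any dynamics, poisoning one agent forces a bystander error of order $\sqrt{C/T}$ (Theorem 1). The effect has a sharp threshold. It occurs when best responses can amplify a move by any factor above one, and it can be eliminated below one (Proposition 1).
2. **Contagion can be sustained.** With two victims, the same lower bound holds for the time-averaged error. With one victim in dimension $d$, it holds for $2^{\Omega(d)}$ rounds, even against a central planner (Theorem 2).
3. **Contagion can be contained at the optimal level without slowing down.** We give a dynamics whose bystander error at every round $t$ is at most a constant times its attack-free rate plus $\sqrt{C_t/t}$, where $C_t$ is the budget spent so far (Theorem 3). A variant with attack-free rate $t^{-\alpha}$ protects bystanders against every $o(t)$ budget, and also cures the victims under budgets $O(t^\rho)$ with $\rho<1-\alpha$ (Theorem 4).

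**Related Work.** Bravo et al. (2018) and Ba et al. (2024) prove last-iterate rates for bandit learning in strongly monotone games. With noisy feedback, distance $t^{-1/4}$ is optimal by the lower bound of Shamir (2013). The defense of Yao et al. (2025) slows these algorithms down according to an assumed budget. An unknown budget is costly for a poisoned learner even in linear bandits (Bogunovic et al., 2021). We show that bystanders need not pay this cost.

Tsuchiya et al. (2025) bound regret in corrupted finite games with full utility vectors as feedback, including the effect of one player's deviations on another. Tang et al. (2026) and Shah & Marden (2026) study an agent who departs from the prescribed algorithm. In our lower bounds, every agent follows it.

Our lower bounds borrow from other areas. Theorem 1 adapts the two-generals argument (Gray, 1978; Varghese & Lynch, 1996) and the method of wiring together copies of a protocol (Fischer et al., 1986). Theorem 2(i) uses the failure of endogeny for parity recursions on trees (see Aldous & Bandyopadhyay, 2005). Simon & Tomkowicz (2018) use a related obstruction to rule out measurable approximate equilibria. Theorem 2(ii) combines the standard imitation game (see Babichenko, 2016) with the fixed-point lower bound of Rubinstein (2016).

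## 2 Preliminaries

### 2.1 Monotone Games

Agent $i\in[n]$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior. We normalize each $\mathcal X_i$ to contain the unit ball at the origin. Let $\mathcal X=\prod_i\mathcal X_i$, $D=\operatorname{diam}\mathcal X$ and $d=\max_i d_i$. Let $\Pi_i$ denote projection onto $\mathcal X_i$. All norms are Euclidean.

Agent $i$ has utility $u_i$, and $v_i=\nabla_{x_i}u_i$. We assume that $v=(v_1,\dots,v_n)$ is $L$-Lipschitz and that the game is *$\beta$-strongly monotone*:
$$\langle v(x)-v(x'),x-x'\rangle\le-\beta\|x-x'\|^2 .$$
The Nash equilibrium (NE) $x^*$ is then unique. With $\eta=\beta/L^2$ and $q=\sqrt{1-\beta^2/L^2}<1$, expanding the square gives
$$\|x-x'+\eta(v(x)-v(x'))\|\le q\|x-x'\|. \tag{1}$$

### 2.2 Dynamics, Attacks and Bystander Error

In round $t$ the agents play $x^{(t)}$, and agent $i$ observes only
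$$u_i(x^{(t)})+\xi_{i,t}+c_{i,t}.$$
The noise variables $\xi_{i,t}$ are exogenous, independent, centered and $\sigma$-sub-Gaussian. The case $\sigma=0$ is exact feedback.

A *dynamics* gives each agent a measurable rule for choosing its action from its past observations and a private random seed. The seeds are independent, and the rules may differ across agents.

An *attack* fixes a set $V$ of victims and chooses $c_{i,t}$ for $i\in V$ after seeing $x^{(t)}$. The bystanders $H=[n]\setminus V$ have $c_{i,t}=0$. The budget spent by round $t$ is $C_t=\sum_{s\le t}\sum_i|c_{i,s}|$.

**Definition 1 (Bystander error).** Let $x_H^*(x_V)$ be the NE of the game among the bystanders when the victims play $x_V$. Define
$$\operatorname{err}(x)=\|x_H-x_H^*(x_V)\|,\qquad \operatorname{err}_t=\operatorname{err}(x^{(t)}).$$

This error vanishes exactly when every bystander is best responding. For $V=\emptyset$ it is the usual last-iterate error $\|x^{(t)}-x^*\|$. Strong monotonicity makes $x_H^*$ an $(L/\beta)$-Lipschitz map, so $\operatorname{err}$ is $(1+L/\beta)$-Lipschitz.

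## 3 Vulnerability of Unpoisoned Agents

All our hard instances use the utility
$$U(x,\theta)=-\tfrac12\|x\|^2+\langle\theta,x-\theta\rangle,$$
which is maximized at the *target* $x=\theta$. It is what SUSA produces from $U(\cdot,0)$, and it satisfies
$$|U(x,\theta)-U(x,0)|\le\|\theta\|\,\|x-\theta\|. \tag{2}$$
A false target is therefore cheap to maintain while the victim follows it. We write $\operatorname{clip}_a$ for projection onto $[-a,a]$. The lower bounds in this section hold for every noise level, including $\sigma=0$.

### 3.1 Poisoning a Single Agent Suffices to Mislead Another

**Definition 2 (Leader-follower games).** For $R\in(1,2)$ and $a\in(0,1]$, the family $\mathcal F(R,a)$ consists of six two-agent games on $[-1,1]^2$. Either agent $i$ can be the leader, with utility $U(x_i,0)$. The follower $j$ has utility $U(x_j,g(x_i))$, where $g\equiv a$, $g\equiv-a$, or $g(x)=\operatorname{clip}_a(Rx)$.

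These games are $(1-R/2)$-strongly monotone with $L\le3$, and their best responses are $R$-Lipschitz.

**Theorem 1.** *Fix any two-agent dynamics, a horizon $T$, and budgets $0<B_1\le B_2\le\cdots$. There are a game in $\mathcal F(R,a)$ and an attack on its leader alone, with $C_t\le B_t$ for all $t$, such that with probability greater than $1/8$,*
$$\operatorname{err}_T>(1-1/R)\,a\qquad\text{or}\qquad\sum_{t<T}\frac{\operatorname{err}_t}{B_t}>\frac1a. \tag{3}$$

**Corollary 1.** *For every dynamics, the following hold over the games in $\bigcup_a\mathcal F(R,a)$.*

1. *For $0<C\le T$, a single-agent attack with budget $C$ forces, with probability greater than $1/8$,*
$$\max\Big\{\operatorname{err}_T,\ \frac1T\sum_{t<T}\operatorname{err}_t\Big\}>(1-1/R)\sqrt{C/T}.$$
2. *Budget $2T$ forces $\operatorname{err}_T>1-1/R$ with probability greater than $1/8$.*
3. *Let $\rho\in[0,1)$ and $f(t)=o(t^{-(1-\rho)/2})$. The dynamics cannot guarantee, against all single-agent attacks with $C_t\le t^\rho$, that with probability $7/8$ we have $\operatorname{err}_t\le f(t)$ for all $t$.*

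The proof turns the bystander's competence against it. Suppose an agent can be steered to either of two final actions by feedback sequences that agree for $s$ rounds. Its two action sequences then agree for $s+1$ rounds, and a successful follower must track both. The adversary can show the same feedback to that follower when it is the victim. This postpones the fork by one round, and repeating the step pushes the fork past the horizon.

A direct hybrid argument along this chain gives a failure probability of only about $1/T$. We obtain a constant because the adversary can fix a favorable seed for each simulated agent. The proof is in Appendix A.1.

The condition $R>1$ lets each link of the chain restore the signal lost in the previous link. It cannot be relaxed to any $R<1$.

**Proposition 1.** *Suppose feedback is exact and, for a known $R<1$, the best responses satisfy*
$$\|BR_i(x_{-i})-BR_i(x'_{-i})\|\le R\max_{j\ne i}\|x_j-x'_j\|.$$
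*Then there is a dynamics under which $\operatorname{err}_t$ decays exponentially in $t$, uniformly over all attacks, with no restriction on the budget or the victim set.*

The proof uses the probes of Section 4 and is in Appendix B.4.

### 3.2 Sustained Contagion

Theorem 1 leaves open the possibility that bystanders fail only in rare rounds. It also uses the fact that agents cannot communicate reliably. The next result addresses both points.

**Theorem 2.** *There are absolute constants $\beta,L,c>0$ with the following property. Let $0<C\le T$. In each setting below, for every learning rule there are a $\beta$-strongly monotone game with $L$-Lipschitz $v$ and an attack such that*
$$\mathbb E\,C_T\le C\qquad\text{and}\qquad\mathbb E\Big[\frac1T\sum_{t\le T}\operatorname{err}_t\Big]\ge c\sqrt{C/T}.$$

*(i) **[Two victims]** Three agents with actions in $[-1,1]$ run any dynamics, and two are poisoned. The horizon is arbitrary.*

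*(ii) **[One victim, central planner]** Two agents have actions in the unit ball of $\mathbb R^d$, and one is poisoned. A planner sees all observations and chooses both actions. Here $d$ is sufficiently large and $T\le2^{cd}$.*

With $C=T$, part (i) says that no amount of time lets the bystander's average error vanish.

In part (ii), the planner does not know which agent to believe. It must therefore find an equilibrium of the utilities as reported. These need not form a monotone game, and they can encode a hard fixed-point problem. The proofs are in Appendix A.2.

## 4 Containment Without an Efficiency-Robustness Trade-Off

A designer who knows $C$ can explore at radius about $\sqrt{C/T}$, which protects everyone but slows down attack-free runs. A fast dynamics must explore at a small radius, where gradients are cheap to falsify.

Our dynamics accepts that a victim's gradient may be wrong. It checks only *changes* in the gradient. Before an agent moves, everyone replays the previous profile alongside the current one, and the agent tests the change it believes it has seen. The test radius grows gradually until it is proportional to the proposed move.

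**Probes.** Agent $i$ *probes* a profile $z$ at radius $r\in[0,1]$ by playing $(1-r)z_i\pm r\mathbf e_j$ for each coordinate $j$, while the others play $z_{-i}$. Let $y\in\mathbb R^{d_i}$ collect the half-differences of the paired observations. Without noise or poison,
$$y_j=\tfrac12\int_{-r}^r v_{i,j}\big((1-r)z_i+s\mathbf e_j,\,z_{-i}\big)\,ds.$$
Every point in this integral is within $rD$ of $z$. Hence, with $\Lambda=\sqrt d\,LD$,
$$y=r\,v_i(z)+\text{bias}+\text{noise}+\text{poison},\qquad\|\text{bias}\|\le\Lambda r^2. \tag{4}$$
The poison term has norm at most the budget spent during the probe.

In a *sweep* at $z$, the agents probe in a fixed order, each at a radius of its own choosing. An agent with nothing to test uses radius zero. Each agent needs only its own component of $z$ and its place in the schedule.

**Parameters.** Fix $\zeta\in(0,1/2]$. Fix $\alpha\in(0,1]$ if $\sigma=0$, and $\alpha\in(0,1/4]$ otherwise. Set
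$$\kappa=\frac{1-q}2,\qquad \bar q=\frac q{1-\kappa}<1,\qquad \mu=\frac2{1+\bar q},\qquad \delta=\min\Big\{\frac1D,\frac{\kappa}{8\eta\Lambda}\Big\},$$
so that $\mu>1$ and $\mu\bar q<1$. For $k\ge1$ let
$$N_k=\lceil\mu^k\rceil,\quad \epsilon_k=N_k^{-\alpha},\quad W_k=\sigma\sqrt{2dN_k\log(8ndk^2/\zeta)},\quad b_k=\Lambda\epsilon_k+\frac{W_k}{N_k\epsilon_k}.$$
The *strict* version of the algorithm uses $\lambda_k=0$. The *forgiving* version uses $\lambda_k=1/k$.

**Algorithm 1: Audited Gradient Play (agent $i$).** Start with action $z_i^1=0$ and offset $o_i^0=0$. In phase $k=1,2,\dots$:

1. **Estimate.** Perform $N_k$ sweeps at $z^k$ with radius $\epsilon_k$. Let $g_i^k$ be the average probe divided by $\epsilon_k$.

2. **Propose.** Obtain $\tilde o_i$ by shortening $o_i^{k-1}$ by $\lambda_k$, stopping at zero. Set
$$p_i=\Pi_i\big(z_i^k+\eta(g_i^k-\tilde o_i)\big),\qquad s_i=\|p_i-z_i^k\|.$$

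3. **Audit (for $k\ge2$).** All agents perform $N_k$ pairs of sweeps, one at $z^k$ and one at $z^{k-1}$. Agent $i$ audits only if $s_i>\sqrt{\lambda_k}$. In pair $m$ it then uses radius $r_m=\delta s_im/N_k$ and records $y_m$, its probe at $z^k$ minus its probe at $z^{k-1}$. With $S_m=\sum_{j\le m}r_j$, it tests whether
$$\Big\|\sum_{j\le m}y_j-S_m(g_i^k-g_i^{k-1})\Big\|\le S_m(b_k+b_{k-1}+2\Lambda\delta s_i)+W_k. \tag{5}$$
After a failed test, it uses radius zero for the rest of the phase.

4. **Update.** If no test failed, set $z_i^{k+1}=p_i$ and $o_i^k=\tilde o_i$. Otherwise set $z_i^{k+1}=z_i^k$ and $o_i^k=g_i^k$.

Without the audit, this is ordinary projected gradient play, which does not protect bystanders. Take $u_1=U(x_1,0)$ and $u_2=U(x_2,x_1)$ on $[-1,1]^2$. In a late phase, adding $\pm\epsilon_k/\eta$ to agent 1's probe observations makes it jump by about one. This costs $O(t^{1-\alpha})$ and leaves agent 2 with constant error for $\Theta(t)$ rounds.

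To state the guarantees, let
$$\phi(t)=t^{-\alpha}\Big(1+\sigma\sqrt{\log\big(\log(t+2)/\zeta\big)}\Big).$$
Below, $K$ denotes constants that depend only on $n,d,D,\beta,L$.

**Theorem 3.** *Under strict Audited Gradient Play, with probability at least $1-\zeta$ (surely, if $\sigma=0$), for every attack on any set of victims and every round $t$,*
$$\operatorname{err}_t\le K\Big(\phi(t)+\sqrt{C_t/t}\Big). \tag{6}$$

Taking $V=\emptyset$ gives the attack-free rate $\phi(t)$. The second term of (6) does not depend on $\alpha$, so faster convergence costs the bystanders no robustness. It also has no logarithmic factor, so every $o(t)$ budget is contained.

For example, take exact feedback and $\alpha=1$. The dynamics converges at rate $1/t$, and by Yao et al. (2025) a very small budget shifts its limit. Keeping a bystander a constant distance from its best response still requires a linear budget.

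Combining Theorem 3 with Corollary 1 and the attack-free lower bound of Shamir (2013) determines the optimal rate.

**Corollary 2 (Square-root law).** *Consider attacks with $C_t\le t^\rho$, where $\rho\in[0,1)$. The best polynomial decay exponent of bystander error that can be guaranteed, with high probability, over smooth strongly monotone games is*
$$\frac{1-\rho}2\ \text{ with exact feedback},\qquad \min\Big\{\frac14,\frac{1-\rho}2\Big\}\ \text{ with Gaussian noise}.$$
*In each model, one dynamics attains this exponent for all $\rho$ simultaneously. Knowing $\rho$, or knowing that there is only one victim, does not improve it.*

The strict version promises the victims nothing, because a failed audit can leave a permanent offset. The forgiving version lets them recover.

**Theorem 4.** *Under forgiving Audited Gradient Play, the following hold with probability at least $1-\zeta$.*

1. ***[Efficiency]*** *Without an attack, $\|x^{(t)}-x^*\|\le K\phi(t)$ for all $t$.*
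2. ***[Recovery]*** *If $C_t=O(t^\rho)$ with $0\le\rho<1-\alpha$, then $\|x^{(t)}-x^*\|=O(\phi(t)+t^{\rho+\alpha-1})$ as $t\to\infty$.*
3. ***[Containment]*** *Under every attack, $\operatorname{err}_t\le K\big(\phi(t)+\sqrt{C_t/t}+1/\sqrt{\log(t+2)}\big)$ for all $t$.*

The threshold $1-\alpha$ in part 2 is the tolerance that Yao et al. (2025) state for their defense. Part 3 shows that beyond this threshold, and for every sublinear budget, only the victims can be lost. The proofs are in Appendix B.

## 5 Discussion

In the worst case, poison cannot be kept from reaching unpoisoned agents. The amount that must reach them is nevertheless determined by the budget alone, whatever the speed of learning.

Our results have several limitations. The bounds are tight in time and budget, and we have not optimized their dependence on the dimension, the number of agents or the condition number. The attacks use knowledge of the agents' algorithms, though not of their seeds. The defense needs a common clock, a turn order, and bounds on $\beta$, $L$ and $\sigma$. We do not claim that it has no regret against arbitrary opponents.

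Two questions seem most important. Can one dynamics achieve both the sharp bound (6) and the recovery guarantee of Theorem 4? Is (6) compatible with no-regret learning, which forces a victim to move once it discovers that it has been misled?

## A Proofs in Section 3

We absorb each agent's noise sequence into its seed $\omega$. For a target sequence $\theta=(\theta_t)$, let $\Phi_i(\omega,\theta)$ be the action sequence $(x_t)$ of agent $i$ when its round-$t$ observation is $U(x_t,\theta_t)+\xi_{i,t}$. The action $x_t$ depends only on $\omega$ and $\theta_1,\dots,\theta_{t-1}$.

### A.1 Proof of Theorem 1 and Corollary 1

Say that agent $i$ with seed $\omega$ *tracks* $\theta\in[-a,a]^T$ if $x=\Phi_i(\omega,\theta)$ satisfies
$$|x_T-\theta_T|\le(1-1/R)a\qquad\text{and}\qquad\sum_{t<T}\frac{|x_t-\theta_t|}{B_t}\le\frac1a.$$
If the leader plays the sequence $x$, then (3) is exactly the event that the follower fails to track $g(x)=(g(x_t))_t$.

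Let $\mathcal A(\theta)$ be the attack that adds $\theta_t(x_t-\theta_t)$ to the leader's observation in each round $t<T$. It stops permanently, before making the addition, if that addition would give $C_t>B_t$. The attack therefore always respects the budgets.

If the leader's seed tracks $\theta$, the attack never stops early, because for $t<T$,
$$\sum_{s\le t}a|x_s-\theta_s|\le aB_t\sum_{s\le t}\frac{|x_s-\theta_s|}{B_s}\le B_t.$$
In that case the leader plays $\Phi_i(\omega,\theta)$.

Suppose the theorem is false. Then in every game of the family, under every attack within the budgets, the follower fails to track with probability at most $1/8$. We prove the following claim by induction on $s=0,\dots,T$.

> **Claim.** There are an agent $i$ and sequences $\theta^+,\theta^-\in[-a,a]^T$ that agree in their first $s$ entries and have $\theta_T^\pm=\pm a$, such that agent $i$ tracks both with probability at least $1/2$ over its seed.

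*Base case.* Take the constant sequences $\pm a$. Consider the games with $g\equiv\pm a$, agent 2 as follower, and no poison. Agent 2 tracks each sequence with probability at least $7/8$, so it tracks both with probability at least $3/4$.

*Inductive step.* Assume the claim for some $s<T$, and let $G$ be the set of seeds with which $i$ tracks both sequences. Consider the game with leader $i$, follower $j$ and $g(x)=\operatorname{clip}_a(Rx)$. For $\omega\in G$ define
$$\vartheta^\pm(\omega)=g\big(\Phi_i(\omega,\theta^\pm)\big).$$
These two sequences agree in their first $s+1$ entries. Tracking gives $\pm\Phi_i(\omega,\theta^\pm)_T\ge a/R$, so $\vartheta^\pm_T(\omega)=\pm a$.

Apply the supposition to the two attacks $\mathcal A(\theta^\pm)$. For each sign,
$$\Pr\big[\omega\in G\text{ and }j\text{ fails to track }\vartheta^\pm(\omega)\big]\le1/8.$$
Since $\Pr[G]\ge1/2$, the probability that $j$ fails on at least one sequence, conditional on $G$, is at most $1/2$. The seeds are independent. Hence for some fixed $\omega\in G$, agent $j$ tracks both $\vartheta^\pm(\omega)$ with probability at least $1/2$. This proves the claim for $s+1$.

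At $s=T$ the two sequences are equal but end at $a$ and $-a$, a contradiction. ∎

For Corollary 1, part 1 takes $B_t\equiv C$ and $a=\sqrt{C/T}$. Part 2 takes $B_t\equiv2T$ and $a=1$. The second alternative in (3) is then impossible, since $\operatorname{err}_t\le2$.

For part 3, take $B_t=t^\rho$ and $a=T^{-(1-\rho)/2}$. Then $f(T)=o(a)$ and $\sum_{t<T}f(t)t^{-\rho}=o(1/a)$. For large $T$, the proposed guarantee would exclude (3) with probability $7/8$. ∎

### A.2 Proof of Theorem 2

Put $a=\sqrt{C/T}$. It suffices to find a game and an attack whose expected cost $Q$ and expected cumulative error $E$ satisfy
$$E\ge c\max\{aT,\ Q/a\}. \tag{7}$$
Indeed, launch this attack with probability $\min\{1,C/Q\}$ and otherwise do nothing. The expected cost is at most $C$, and the expected cumulative error is at least $c\min\{aT,C/a\}=caT$.

**Part (i).** Let $\tau=1/512$ and $\psi(u)=\operatorname{clip}_1(u/\tau)$. For $\chi\in\{\pm1\}$ and $|h|\le1/2$, define
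$$g_{\chi,h}(x',x'')=a\,\chi\,\psi(x'/a-h)\,\psi(x''/a-h).$$

*Step 1: The games.* One agent $i$, the bystander, has utility $U(x_i,g_{\chi,h}(x_{-i}))$. Each other agent $j$ has utility
$$-\tfrac12x_j^2-\tau^{-2}\int_0^{x_j}\operatorname{clip}_a(s)\,ds.$$
Write $\bar x_j=\operatorname{clip}_a(x_j)$, and let $\Delta$ denote differences between two profiles. The function $g_{\chi,h}$ depends only on the $\bar x_j$, and $\frac12(\Delta g)^2\le\tau^{-2}\sum_{j\ne i}(\Delta\bar x_j)^2$. Also $\Delta\bar x_j\Delta x_j\ge(\Delta\bar x_j)^2$. Therefore
$$-\langle\Delta v,\Delta x\rangle\ge\|\Delta x\|^2+\tau^{-2}\sum_{j\ne i}(\Delta\bar x_j)^2-\Delta g\,\Delta x_i\ge\tfrac12\|\Delta x\|^2 .$$
So $\beta=1/2$, and $L$ is an absolute constant.

By (2), making a victim observe $U(x_j,\theta)$ with $|\theta|\le a$ costs at most
$$(1+\tau^{-2})\,a|x_j-\theta|+\tau^{-2}a^2. \tag{8}$$

*Step 2: A tree of simulated agents.* Consider an infinite binary tree in which each node has a type in $\{1,2,3\}$ and its two children have the other two types. Give each node $w$ an independent label $(\omega_w,\chi_w,h_w)$. Its three independent components are a seed for the agent of that type, a uniform sign, and a uniform point of $[-1/2,1/2]$.

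If $w$ has type $i$ and children $w',w''$, define
$$\theta_{w,t}=g_{\chi_w,h_w}(x_{w',t},x_{w'',t}),\qquad x_w=\Phi_i(\omega_w,\theta_w).$$
Let $\mathcal H_k(w)$ be generated by the labels at depth less than $k$ in the subtree of $w$. By induction on $t$, the action $x_{w,t}$ is well defined and $\mathcal H_t(w)$-measurable. The law of the process on a subtree depends only on the type of its root.

*Step 3: In every round, some type has large error.* Fix $t$ and let $e=\max_w\mathbb E|x_{w,t}-\theta_{w,t}|/a$. We claim that $e>1/136$. Suppose not, and put $X_w=\operatorname{clip}_1(x_{w,t}/a)$ and $Y_w=\theta_{w,t}/a$. Then $\mathbb E|X_w-Y_w|\le e$.

The threshold $h_w$ is independent of the children's actions, so $\Pr[|Y_w|\ne1]\le4\tau$. Hence
$$\mathbb E(1-|X_w|)\le4\tau+e<1/2. \tag{9}$$

For $|X|\le1$ and $|h|\le1/2$ we have $|\psi(X-h)-X|\le8(1-|X|)$. To see this, note that $\psi(X-h)=\operatorname{sign}X$ when $|X|\ge3/4$, and that the right side exceeds 2 otherwise. Applying this bound to both children and using (9),
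$$\mathbb E|X_w-\chi_wX_{w'}X_{w''}|\le e+16(4\tau+e)\le1/4. \tag{10}$$

Let $m_k=\max_w\mathbb E\big|\mathbb E[X_w\mid\mathcal H_k(w)]\big|$. The sign $\chi_w$ is independent of the children's actions, so (10) gives $m_0\le1/4$. Independence of the two subtrees gives
$$\mathbb E[\chi_wX_{w'}X_{w''}\mid\mathcal H_{k+1}(w)]=\chi_w\,\mathbb E[X_{w'}\mid\mathcal H_k(w')]\;\mathbb E[X_{w''}\mid\mathcal H_k(w'')],$$
and the last two factors are independent. Thus $m_{k+1}\le m_k^2+1/4$, which implies $m_k\le1/2$ for all $k$.

But $X_w$ is $\mathcal H_t(w)$-measurable, so $m_t=\max_w\mathbb E|X_w|>1/2$ by (9). This contradiction proves the claim.

*Step 4: The attack.* For a node $w$ of type $j$, let $E_j=\sum_{t\le T}\mathbb E|x_{w,t}-\theta_{w,t}|$. Choose $i$ maximizing $E_i$. By Step 3, $E_i\ge aT/408$.

Draw $(\chi,h)$ at random and use the game of Step 1 with bystander $i$. Place agent $i$ at the root of the tree and the two real victims at its children. The adversary draws the children's signs and thresholds, simulates all lower nodes to depth $T+1$, and makes each victim observe its tree target. The real run then has the law of the tree process.

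Averaged over $(\chi,h)$, the cumulative error is $E_i$. By (8) and $aT\le408E_i$, the average cost is at most $K_0aE_i$ for an absolute constant $K_0$. Hence the average of $E-E_i/2-Q/(2K_0a)$ is nonnegative. Some fixed $(\chi,h)$ therefore has $E\ge aT/816+Q/(2K_0a)$, which gives (7).

**Part (ii).** Let $\mathcal Q=[0,d^{-1/2}]^d$. We use the query lower bound for Euclidean fixed points from Rubinstein (2016, Sections 3–4), which underlies Corollary 1.9 there:

> There are constants $M\ge1$ and $\varepsilon_0,c_0>0$ such that, for large $d$, every randomized algorithm making at most $2^{c_0d}$ evaluation queries fails with probability at least $1/3$, on some $M$-Lipschitz $f:\mathcal Q\to\mathcal Q$, to find $y$ with $\|f(y)-y\|\le\varepsilon_0$.

Replacing $f$ by $(1-\frac1{2M})\mathrm{id}+\frac1{2M}f$, we may assume that $f$ is $\frac32$-Lipschitz, with accuracy $\varepsilon=\varepsilon_0/(2M)$. Let $P$ be projection onto $a\mathcal Q$, and set
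$$\theta_1=a\,f(P(x_2)/a),\qquad\theta_2=P(x_1).$$
In game $\mathcal G_i$, agent $i$ has utility $U(x_i,\theta_i)$ and the other agent $j$ has utility $U(x_j,0)$. Both games are $\frac14$-strongly monotone with $L\le5/2$.

In $\mathcal G_i$, poison agent $j$ so that it observes $U(x_j,\theta_j)$. By (2), this costs at most $a\|x_j-\theta_j\|$ per round. The planner receives identical feedback in the two poisoned games, and each round can be simulated with one query to $f$, at $y=P(x_2)/a$. Since $\theta_1,\theta_2\in a\mathcal Q$,
$$a\|f(y)-y\|\le\|\theta_1-P(x_1)\|+\|\theta_2-P(x_2)\|\le\|x_1-\theta_1\|+\|x_2-\theta_2\|.$$
For some $f$, with probability at least $1/3$, the right side therefore exceeds $\varepsilon a$ in all $T$ rounds.

Let $E_i$ be the expected sum of $\|x_i-\theta_i\|$ over the $T$ rounds, and choose the $i$ for which it is larger. In $\mathcal G_i$ we have $E=E_i\ge\varepsilon aT/6$ and $Q\le aE_j\le aE$. This gives (7). ∎

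## B Proofs in Section 4

### B.1 Analysis of the Audit

Let $\mathcal E$ be the event that, for every $i$ and $k$, the following have norm at most $W_k$: the noise in the sum of the estimation probes, and the noise in every partial sum of the audit differences.

The schedule is fixed, so $\mathcal E$ depends only on the variables $\xi_{i,t}$. Each coordinate of such a sum consists of at most $4N_k$ terms $\pm\xi/2$. By the sub-Gaussian maximal inequality, its partial sums exceed $W_k/\sqrt d$ in absolute value with probability at most $\zeta/(4ndk^2)$. There are at most $2nd$ such sums per phase, so $\Pr[\mathcal E]\ge1-\zeta$. We work on $\mathcal E$ from now on.

For $k\ge2$ define
$$\Delta_i=(g_i^k-g_i^{k-1})-\big(v_i(z^k)-v_i(z^{k-1})\big).$$
Let $Z_m$ be the vector on the left of (5), and let $C$ bound the poison that agent $i$ receives during its audit. Since $r_j\le\delta s_i$, equation (4) gives
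$$\|Z_m+S_m\Delta_i\|\le2\Lambda\delta s_iS_m+W_k+C. \tag{11}$$

**Lemma 1.** *A bystander $i$ satisfies $\|g_i^k-v_i(z^k)\|\le b_k$, never fails a test, and always has offset zero.*

*Proof.* The first claim follows from (4) and the definition of $b_k$. It implies $\|\Delta_i\|\le b_k+b_{k-1}$. Then (11) with $C=0$ implies (5). Only a failed test creates an offset. ∎

Now let $C$ bound the total poison in the run, and put
$$\Gamma_k=b_k+\sqrt{\lambda_k}+\sqrt{C/N_k}.$$
For $j\le k$ we have $N_k/N_j\le2\mu^{k-j}$ and $k/j\le k-j+1$. Hence
$$b_j\le K\mu^{k-j}b_k,\qquad\Gamma_j\le K\mu^{k-j}\Gamma_k. \tag{12}$$
Also $1/N_k\le\epsilon_k\le Kb_k$, and $\sqrt{W_k/N_k}\le Kb_k$ by the AM–GM inequality.

In phase $k$, let $\ell_i$ be the larger of $\|z_i^{k+1}-z_i^k\|$ and $\delta^{-1}$ times the largest audit radius that $i$ uses. Note that $\ell_i\le s_i$. For $k\ge2$ set
$$A_i=\big\|z_i^k-z_i^{k-1}+\eta\big(v_i(z^k)-v_i(z^{k-1})\big)\big\|.$$
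The quantity $A_i$ involves only true gradients. The next lemma shows that it controls the movement of victims as well as bystanders.

**Lemma 2.** *For $k\ge2$, every agent satisfies $\ell_i\le A_i/(1-\kappa)+K\Gamma_k$.*

*Proof.* Both branches of the update rule ensure that
$$z_i^k=\Pi_i\big(z_i^{k-1}+\eta(g_i^{k-1}-o_i^{k-1})\big).$$
Compare this with the definition of $p_i$. Projection is nonexpansive and $\|\tilde o_i-o_i^{k-1}\|\le\lambda_k$, so
$$s_i\le A_i+\eta\|\Delta_i\|+\eta\lambda_k. \tag{13}$$

*Case 1: Agent $i$ does not audit.* Then $\ell_i\le s_i\le\sqrt{\lambda_k}$.

*Case 2: It audits, and $\|\Delta_i\|\le b_k+b_{k-1}+\kappa s_i/\eta$.* Then (13) gives $(1-\kappa)s_i\le A_i+K\Gamma_k$.

*Case 3: It audits, and $\|\Delta_i\|>b_k+b_{k-1}+\kappa s_i/\eta$.* If test $m$ is passed, (5) and (11) give
$$S_m\big(\|\Delta_i\|-b_k-b_{k-1}-4\Lambda\delta s_i\big)\le2W_k+C.$$
By the choice of $\delta$, the bracket is at least $\kappa s_i/(2\eta)$. Moreover, $S_m\ge N_kr_m^2/(2\delta s_i)$. Therefore
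$$r_m^2\le\frac{4\eta\delta}{\kappa}\cdot\frac{2W_k+C}{N_k},\qquad\text{so}\qquad r_m\le K\Gamma_k.$$
If all tests are passed, then $\delta s_i=r_{N_k}\le K\Gamma_k$. Otherwise the agent does not move. Its largest radius then exceeds its last passed radius (or zero, if there is none) by $\delta s_i/N_k\le1/N_k$. In both situations $\ell_i\le K\Gamma_k$. ∎

### B.2 Proof of Theorem 3 and Theorem 4(3)

Fix a round $t$, lying in phase $k$. Poison added after round $t$ does not affect $x^{(t)}$, and $\mathcal E$ does not depend on the attack. We may therefore delete all later poison and take $C=C_t$.

Let $M_j=(\sum_i\ell_i^2)^{1/2}$ in phase $j$, so that $\|z^{j+1}-z^j\|\le M_j$. By (1), in phase $j\ge2$ we have $(\sum_iA_i^2)^{1/2}\le qM_{j-1}$. Lemma 2 then gives
$$M_j\le\bar qM_{j-1}+K\Gamma_j.$$
Also $M_1\le D\le K\Gamma_1$. Using (12) and $\mu\bar q<1$,
$$M_k\le K\sum_{j\le k}\bar q^{\,k-j}\Gamma_j\le K\Gamma_k,$$
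and likewise $M_{k-1}\le K\Gamma_k$. Set $M_0=0$.

Consider the bystanders' exact gradient map with the victims held fixed:
$$F(x_H)=\Pi_H\big(x_H+\eta v_H(x_H,z_V^k)\big).$$
By (1) it is a $q$-contraction, and its fixed point is $x_H^*(z_V^k)$. Lemma 1 gives $\|F(z_H^k)-z_H^{k+1}\|\le\eta\sqrt n\,b_k$. Hence
$$\operatorname{err}(z^k)\le\frac{\|F(z_H^k)-z_H^k\|}{1-q}\le\frac{M_k+\eta\sqrt n\,b_k}{1-q}\le K\Gamma_k.$$

Every profile played in phase $k$ is within $M_{k-1}+D(\epsilon_k+\delta M_k)\le K\Gamma_k$ of $z^k$. Since $\operatorname{err}$ is Lipschitz, $\operatorname{err}_t\le K\Gamma_k$.

Finally, $t\asymp N_k$ and $k\asymp\log(t+2)$. Also $b_k\le K\phi(t)$, because $\alpha\le1/4$ whenever $\sigma>0$. Taking $\lambda_k=0$ proves Theorem 3, and taking $\lambda_k=1/k$ proves Theorem 4(3). ∎

### B.3 Proof of Theorem 4(1) and 4(2)

Without an attack, Lemma 1 applies to every agent. By (1),
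$$\|z^{k+1}-x^*\|\le q\|z^k-x^*\|+\eta\sqrt n\,b_k. \tag{14}$$
By (12) and $q\mu<1$, this gives $\|z^k-x^*\|\le Kb_k$. Audit radii are at most $\delta\|z^{k+1}-z^k\|$, so every profile played in phase $k$ is within $Kb_k$ of $x^*$. This proves part 1.

For part 2, equation (4) bounds every agent's estimation error by
$$b_k'=b_k+K'N_k^{\rho+\alpha-1},$$
where $K'$ also depends on the constant in the budget. This bound decays geometrically in $k$.

Let $\hat s_k=(\sum_is_i^2)^{1/2}$ in phase $k$, so that $\hat s_k\ge\|z^{k+1}-z^k\|$. By (1) and (13), $\hat s_k\le q\hat s_{k-1}+O(1/k)$, and hence $\hat s_k=O(1/k)$. This is eventually below $\sqrt{\lambda_k}=k^{-1/2}$, so audits eventually cease. Since $\sum_k\lambda_k=\infty$, all offsets then reach zero in finitely many phases.

From that point on, (14) holds with $b'_k$ in place of $b_k$. As in (12), $b_j'\le K\mu^{k-j}b_k'$ for $j\le k$. All profiles played in phase $k$ are therefore within $O(b'_k)=O(\phi(t)+t^{\rho+\alpha-1})$ of $x^*$. ∎

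### B.4 Proof of Proposition 1

Let $\bar R=(1+R)/2$ and $D_k=D\bar R^k$, and start from any $z^0\in\mathcal X$. In phase $k=0,1,\dots$ the agents take turns. While the others play $z_{-i}^k$, agent $i$ starts at $z_i^k$ and takes $J$ gradient steps of size $\eta$, each projected onto
$$\{x_i\in\mathcal X_i:\|x_i-z_i^k\|\le D_k\}.$$
It estimates each gradient with one probe of radius $\gamma D_k$. Its last iterate becomes $z_i^{k+1}$ at the end of the phase. Choose the constants $J$ and $\gamma\le1/D$ so that
$$q^J+\frac{\eta\Lambda\gamma}{1-q}\le\bar R-R.$$

We show by induction that every bystander satisfies $\|z_i^k-BR_i(z_{-i}^k)\|\le D_k$. This is clear for $k=0$. If it holds in phase $k$, the best response lies in the projection set, so (1) and (4) give
$$\|z_i^{k+1}-BR_i(z_{-i}^k)\|\le(\bar R-R)D_k.$$
Every agent, poisoned or not, moves by at most $D_k$. The best response therefore moves by at most $RD_k$, which completes the induction.

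With the victims fixed, the bystanders' joint best-response map is an $R$-contraction in the block maximum norm. Hence $\operatorname{err}(z^k)\le\sqrt nD_k/(1-R)$. Every profile played in phase $k$ is within $2D_k$ of $z^k$, and phases have constant length. So $\operatorname{err}_t$ decays exponentially. ∎
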